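# Packing and Configuration Bounds for Track Allocation with Arbitrary Headways

Claude

*Autonomous unpublished manuscript*

**Abstract.** The packing and the configuration formulation of the optimal track allocation problem are known to have the same LP-bound for block conflicts, and for headways that satisfy the triangle inequality. We compare them for arbitrary positive integer headways. An instance has *order at most r* if the first and the last member of every sequence of more than $r$ successively compatible trips are compatible. The known cases have order 2, and the order is at most $r$ if the largest headway on each track is at most $r$ times the smallest. For every $r\ge3$, we prove that the packing bound is at most $(r+1)/2$ times the configuration bound, and that this factor is best possible. More generally, a flow formulation that checks $m$ consecutive trips has worst-case factor exactly $(r+m-1)/m$ for $2\le m<r$, with or without clique inequalities, and factor 1 for $m=r$. A headway matrix with entries at least 2 gives equal bounds on all instances if and only if it satisfies the triangle inequality. For $n$ trains, $n$ train types, and routes that use each track at most once, the worst-case factor is $\Theta(n/\log n)$. Already for order 3, the weaker packing bound is NP-hard to compute, while the configuration bound is the value of an LP of cubic size.

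**Key words:** track allocation, train timetabling, headways, extended formulations, imperfection ratio

## 1 Introduction

Trains that share a track must be separated by a minimum headway, which depends on both trains and on the order in which they run. An integer program for track allocation can enforce this in two ways. *Packing* models forbid conflicting trips, see Brännlund et al. [1998] and Caprara et al. [2002]. *Configuration* models select a conflict-free set of trips for each track and confine the routes to these sets.

Borndörfer & Schlechte [2007] introduced the configuration models. Their main theorem states that, for block conflicts, these models have the same LP-bound as the packing models with all clique inequalities. They also show that this bound can be computed in polynomial time, and they remark without proof that most of their results extend to certain headway constraints.

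The extensions that we know of rely on the transitivity of compatibility, which follows from the triangle inequality for headways. In such a setting, Lukac [2004] proves that the conflict graph of a track is perfect, and Cacchiani et al. [2010] use comparability graphs to analyze and strengthen timetabling formulations. Schlechte [2012] gives an extensive account of configuration models with headways. We regard the equality of the two bounds in the transitive case as known. Transitivity can fail, however. For example, a long headway between two trains may protect a junction that a third train, running between them, does not use.

In this article we determine what becomes of the equivalence without transitivity. The parameter is the *order* $r$ of an instance, defined in Section 2, and the transitive case is $r=2$. Our main theorem gives the exact worst-case ratio between the packing bound and the configuration bound, which is $(r+1)/2$ for every $r\ge3$. It also gives the exact ratio for every level of a hierarchy of flow formulations that ends in the configuration bound. The theorem of Borndörfer and Schlechte is contained in the case $r=2$.

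The graph parameter behind these ratios is the imperfection ratio of Gerke & McDiarmid [2001], who already use triangle-free graphs to make it large. Our task is to find its extremal values under the restrictions that departure times and headways impose.

Section 2 states the problem. Sections 3.1 and 3.2 describe the models, and Section 3.3 proves the main theorem. Section 4 treats headways that depend only on train types. It proves that the triangle inequality is necessary for equality when all headways are at least 2, and it finds the growth of the ratio in the number of trains. Section 5 shows that the two models also differ in computational complexity.

## 2 The Optimal Track Allocation Problem with Headways

We are given a set $I$ of trains and a set $J$ of tracks. Train $i$ has an acyclic routing digraph with arc set $A_i$, source $s_i$ and sink $t_i$. Its *routes* are the $s_it_i$-paths. Let $A$ be the disjoint union of the sets $A_i$, with weights $w\in\mathbb Z^A$.

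The *trips* on track $j$ form a set $A_j\subseteq A$, and these sets are disjoint. Artificial arcs belong to no track. Each trip $a$ has a departure time $t(a)\in\mathbb Z$. Each ordered pair of distinct trips $a,b$ on the same track has a positive integer *headway* $\tau_{ab}$. We write
$$a\to b\quad\text{if}\quad t(b)-t(a)\ge\tau_{ab}.$$

Two distinct trips on a track are *in conflict* if neither $a\to b$ nor $b\to a$. This defines the *conflict graph* of the track. Its stable sets are called *configurations*. We assume that no route contains two conflicting trips. The problem is to choose at most one route per train, without conflicts, such that the total weight is maximal. Block conflicts are the special case in which $\tau_{ab}$ is the running time of $a$.

A *chain* is a sequence of trips $a_0\to a_1\to\dots\to a_L$. An instance has *order at most $r$*, where $r\ge2$ is an integer, if $a_0\to a_L$ holds for every chain with $L\ge r$. Every instance has finite order. Adding up the headways along a chain gives the following.

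**Observation 1.** *If $\tau_{ac}\le\tau_{ab}+\tau_{bc}$ for all distinct trips $a,b,c$ on a track, then the order is at most 2. This includes block conflicts. If the largest headway on each track is at most $r$ times the smallest, then the order is at most $r$.*

Our lower bounds use *one-track instances*. In these, every train has a set of alternative trips on a single track, and a route consists of one such trip and two artificial arcs of weight 0. Trips have weight 1 unless stated otherwise.

## 3 Integer Programming Models

We write $v(\cdot)$ for the optimal value of a model, $v_{\rm LP}(\cdot)$ for that of its LP-relaxation, and $x(B)=\sum_{a\in B}x_a$. All models use the *routing polytope* $\Phi$. It consists of the vectors $x\in\mathbb R_+^A$ that form an $s_it_i$-flow of value at most 1 for each train $i$. We denote the restriction of $x$ to $A_j$ by $x^j$.

### 3.1 Packing Models

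Let
$$K_j:=\{x\in\mathbb R_+^{A_j}: x(c)\le1\text{ for every clique $c$ of the conflict graph of }j\}.$$
The *arc packing problem* is
$$\text{(APP)}\qquad \max\ w^Tx,\qquad x\in\Phi,\quad x^j\in K_j\ \ \forall j\in J,\quad x\text{ integral}.$$

The *path packing problem* PPP has a variable for each route instead. A route meets a clique at most once, so flow decomposition shows that APP and PPP have the same LP-value and the same integer value.

### 3.2 Extended Models

The *path configuration problem* PCP has a variable for each route and for each configuration. It selects at most one route per train and at most one configuration per track. The total value of the routes through a trip may not exceed that of the configurations containing it.

Let $S_j$ be the convex hull of the incidence vectors of the configurations of track $j$. Since subsets of configurations are configurations,
$$v_{\rm LP}(\mathrm{PCP})=\max\{w^Tx: x\in\Phi,\ x^j\in S_j\ \ \forall j\in J\}.$$
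By LP duality, a vector $x\ge0$ satisfies
$$x\in S_j\iff u^Tx\le1\ \text{ for all $u\ge0$ with $u(q)\le1$ for every configuration $q$}.\tag{1}$$

The arc configuration problem of Borndörfer and Schlechte represents configurations by paths, and so it checks only consecutive trips. We extend it by the usual device of storing recent history in the nodes.

For $m\ge2$, an *$m$-chain* is a sequence $a_0,\dots,a_L$ with $a_p\to a_{p'}$ whenever $0<p'-p<m$. Thus 2-chains are chains. Define a digraph $\overline D_j^{\,m}$ as follows.

- Its nodes are a sink and all configurations of at most $m-1$ trips, sorted by departure time. The empty configuration is the source.
- Let $q$ be a node and $b$ a trip with $a\to b$ for all $a\in q$. An arc labelled $b$ leads from $q$ to the node obtained by appending $b$ and, if this gives $m$ trips, dropping the first.
- Every configuration node has an unlabelled arc to the sink.

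This digraph is acyclic and has $O(|A_j|^m)$ arcs. The label sequences of its source-sink paths are exactly the $m$-chains. The model $\mathrm{ACP}_m$ is
$$
\begin{array}{lll}
\max & w^Tx&\\
\text{(i)}& x\in\Phi,&\\
\text{(ii)}& y^j\text{ is a source-sink flow of value at most 1 in }\overline D_j^{\,m}&\forall j\in J,\\
\text{(iii)}& x_b\le\sum_{e\text{ labelled }b}y^j_e&\forall j\in J,\ b\in A_j,\\
\text{(iv)}& x,y\text{ integral}.&
\end{array}
$$

For block conflicts, $\mathrm{ACP}_2$ is equivalent to the original arc configuration problem. If $m$ is smaller than the order, $\mathrm{ACP}_m$ may admit conflicts and is only a relaxation. Adding the constraints $x^j\in K_j$ gives an exact model, which we call $\mathrm{ACP}_m^+$.

Let $R_j^m$ be the convex hull of the incidence vectors of all subsets of $m$-chains. By flow decomposition, (ii) and (iii) have a fractional solution for a given $x\ge0$ if and only if $x^j\in R_j^m$ for all $j$.

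### 3.3 Model Comparison

The LP-relaxations differ only in their track polytopes, so we compare these. The first lemma applies the comparability argument of the transitive case to the transitive closure.

**Lemma 1.** *For arbitrary headways, $S_j\subseteq K_j\subseteq R_j^2$, and $S_j\subseteq R_j^m$ for all $m\ge2$.*

*Proof.* A configuration meets each clique at most once, and it is an $m$-chain when sorted by time. It remains to prove $K_j\subseteq R_j^2$, and it suffices to consider rational $x\in K_j$.

The transitive closure of $\to$ is a strict partial order, and its antichains are cliques of the conflict graph. Choose a positive integer $Z$ such that $Zx$ is integral, and replace each trip $a$ by $Zx_a$ incomparable copies. Every antichain now has at most $Z$ elements. By the theorem of Dilworth [1950], the copies can be partitioned into $Z$ totally ordered sets, possibly empty. Each of these contains at most one copy of each trip and is a subset of a chain. The average of their incidence vectors is $x$. ∎

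For $2\le m\le r$ put
$$\gamma(m,r):=\begin{cases}(r+m-1)/m&\text{if }m<r,\\ 1&\text{if }m=r.\end{cases}$$

**Lemma 2.** *If the order is at most $r$ and $2\le m\le r$, then $R_j^m\subseteq\gamma(m,r)\,S_j$.*

*Proof.* Consider an $m$-chain $a_0,\dots,a_L$. We have $a_p\to a_{p'}$ if $0<p'-p<m$, and also if $p'-p\ge r$. For $m=r$, the chain is therefore a configuration.

For $m<r$, let $T=r+m-1$. For each residue $\vartheta$ modulo $T$, keep the trips $a_p$ with $p-\vartheta\in\{0,\dots,m-1\}$ modulo $T$. Two kept indices differ by less than $m$ or by at least $T-(m-1)=r$. Hence the kept trips form a configuration. Each trip is kept for exactly $m$ of the $T$ residues, so $m/T$ times the incidence vector of the chain lies in $S_j$. The same holds for subsets of the chain and for convex combinations. ∎

The next lemma shows that this rounding cannot be improved, even for points that satisfy all clique inequalities.

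**Lemma 3.** *Let $2\le m<r$ and $\eta>0$. There is a one-track instance with $r+m-1$ trains, whose headways take only the values $\ell$ and $r\ell$ for some integer $\ell$, such that*
$$v_{\rm LP}(\mathrm{PCP})\le m\qquad\text{and}\qquad v_{\rm LP}(\mathrm{ACP}^+_m)\ge\frac{r+m-1}{1+\eta}.$$

*Proof.* Put $T=r+m-1$, $\lambda=\binom T2$ and $\varepsilon=\eta/\lambda$. The trains are $0,\dots,T-1$.

*An auxiliary graph.* By Erdős [1959], there is a triangle-free graph $F_0$ in which every stable set contains at most an $\varepsilon$-fraction of the vertices. Let $F$ be the Cartesian product of $\lambda$ copies of $F_0$, one for each pair of trains. An edge of $F$ changes exactly one coordinate, and we label it with the corresponding pair.

The graph $F$ is triangle-free. Number its vertices $0,\dots,\ell-1$. The edges with a given label form disjoint copies of $F_0$ that cover all vertices. A vertex set that contains no edge with this label therefore has at most $\varepsilon\ell$ elements.

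*The instance.* Train $i$ has the trips $(i,\sigma)$, $0\le\sigma<\ell$, with departure times $i\ell+\sigma$. Consider an ordered pair $(i,\sigma),(i',\sigma')$ and let $d=i'-i$. Its headway is $\ell$ in the following two cases, and $r\ell$ otherwise:

- (A) $0<d<m$ and $\sigma=\sigma'$;
- (B) $m\le d<r$, $\sigma>\sigma'$, and $\sigma\sigma'$ is an edge of $F$ with label $\{i,i'\}$.

In both cases the departure times differ by at least $\ell$; in case (B) this uses $d\ge2$. The second trip departs at least $r\ell$ after the first exactly if

- (C) $d>r$, or $d=r$ and $\sigma\le\sigma'$.

Hence $(i,\sigma)\to(i',\sigma')$ if and only if (A), (B) or (C) holds. In particular, any two trips of the same train are in conflict.

*Cliques are small.* Let $c$ be a clique and $c_i=\{\sigma:(i,\sigma)\in c\}$. Consider trains $i<i'$ with $d=i'-i$. If $d<m$ or $d\ge r$, then $c_i\cap c_{i'}=\emptyset$ by (A) or (C). Otherwise $c_i\cap c_{i'}$ contains no edge with label $\{i,i'\}$, by (B). Therefore
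$$|c|\le\Big|\bigcup_i c_i\Big|+\sum_{i<i'}|c_i\cap c_{i'}|\le\ell+\lambda\varepsilon\ell=(1+\eta)\ell .$$

Give every trip the value $1/((1+\eta)\ell)$. This vector satisfies the routing constraints and all clique inequalities. It also lies in $R_j^m$, because the $\ell$ sequences $(0,\sigma),\dots,(T-1,\sigma)$ are $m$-chains that partition the trips. Its objective value is $T/(1+\eta)$.

*Configurations are small.* We show that every configuration $q$ has at most $m$ trips. This implies $v_{\rm LP}(\mathrm{PCP})\le m$. The trips of $q$ belong to distinct trains.

Suppose first that no pair in $q$ is related by (B). Then no two train indices in $q$ have a difference in $[m,r-1]=[m,T-m]$. We use the circle argument of Katona [1972]. Regard the indices modulo $T$, where $T\ge2m$, and rotate them so that one is 0. The others lie in the pairs $\{p,p-m\}$, $1\le p\le m-1$, and each pair contains at most one of them. Thus $|q|\le m$.

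Now suppose that $(i,\sigma)\to(i',\sigma')$ is a pair in $q$ related by (B). Let $(i'',\sigma'')$ be a third trip of $q$. We claim that $i''\notin[i'-r,\,i+r]$.

- Let $i'-r<i''<i+r$. Then $i''$ differs from both $i$ and $i'$ by less than $r$, so the third trip is related to each of the other two by (A) or (B). If $\sigma''=\sigma$, the edge $\sigma\sigma'$ has the label $\{i'',i'\}$ as well as $\{i,i'\}$, which is impossible. The case $\sigma''=\sigma'$ is symmetric. Otherwise $\sigma,\sigma',\sigma''$ form a triangle in $F$, which is impossible too.
- Let $i''=i'-r$. Then $0<i-i''<r$, so (A) or (B) gives $\sigma''\ge\sigma>\sigma'$. But (C) requires $\sigma''\le\sigma'$.
- Let $i''=i+r$. Then $0<i''-i'<r$, so (A) or (B) gives $\sigma''\le\sigma'<\sigma$. But (C) requires $\sigma\le\sigma''$.

This proves the claim. The number of train indices outside $[i'-r,i+r]$ is
$$\max\{i'-r,0\}+\max\{m-2-i,0\}.$$
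Each term is at most $m-2$, since $i'\le r+m-2$ and $i\ge0$. If both are positive, their sum is $m-2+(i'-i-r)<m-2$. Hence $|q|\le2+(m-2)=m$. ∎

The three lemmas yield our main theorem.

**Theorem 2.** *Let $2\le m\le r$. Every instance of order at most $r$ satisfies:*

- $v_{\rm LP}(\mathrm{APP})=v_{\rm LP}(\mathrm{PPP})=v_{\rm LP}(\mathrm{ACP}_2^+)$.
- $v_{\rm LP}(\mathrm{PCP})\le v_{\rm LP}(\mathrm{ACP}_m^+)\le v_{\rm LP}(\mathrm{ACP}_m)\le\gamma(m,r)\,v_{\rm LP}(\mathrm{PCP})$.
- $v(\mathrm{APP})=v(\mathrm{PPP})=v(\mathrm{ACP}_r)=v(\mathrm{PCP})$.

*The factor $\gamma(m,r)$ is best possible for both $\mathrm{ACP}_m$ and $\mathrm{ACP}_m^+$, even on one-track instances whose largest headway is at most $r$ times the smallest. In particular, over the instances of order at most $r$ with $v_{\rm LP}(\mathrm{PCP})>0$,*
$$\sup\frac{v_{\rm LP}(\mathrm{APP})}{v_{\rm LP}(\mathrm{PCP})}=\begin{cases}1&\text{if }r=2,\\ (r+1)/2&\text{if }r\ge3.\end{cases}$$

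*Proof.* The first item and the first two inequalities follow from Lemma 1. If $x$ is feasible for the LP-relaxation of $\mathrm{ACP}_m$, then $x/\gamma(m,r)$ lies in $\Phi$, and by Lemma 2 its restrictions lie in the polytopes $S_j$. This gives the last inequality.

The $r$-chains are exactly the sorted configurations. The integral solutions of all four models in the third item therefore describe the conflict-free schedules.

For $m<r$, sharpness follows from Lemma 3 and Observation 1 as $\eta\to0$. For $m=r$ it is trivial. ∎

For block conflicts we can take $m=r=2$ and recover Theorem 4 of Borndörfer & Schlechte [2007]. For $r\ge3$, clique inequalities do not improve the worst case at any level $m$, whereas passing from $m$ to $m+1$ always does.

## 4 Headway Matrices

Headways are often tabulated by train type. A track is *governed by* a matrix $h\in\mathbb Z_{>0}^{k\times k}$ if each of its trips has one of $k$ types and $\tau_{ab}=h_{fg}$ whenever $a$ has type $f$ and $b$ has type $g$. We write $(f,t)$ for a trip of type $f$ that departs at time $t$. Trips $(f,s)$ and $(g,t)$ are in conflict exactly if $-h_{gf}<t-s<h_{fg}$.

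### 4.1 Matrices with Equal Bounds

The *triangle inequality* for $h$ requires $h_{eg}\le h_{ef}+h_{fg}$ for all types $e,f,g$, not necessarily distinct. It is known to be sufficient for equal bounds. We prove the converse.

**Theorem 3.** *Let all entries of $h$ be at least 2. Then $v_{\rm LP}(\mathrm{APP})=v_{\rm LP}(\mathrm{PCP})$ holds for all instances governed by $h$ if and only if $h$ satisfies the triangle inequality. If it does not, there is a one-track instance governed by $h$ with five trains, $v_{\rm LP}(\mathrm{APP})=5/2$ and $v_{\rm LP}(\mathrm{PCP})=2$.*

*Proof.* Sufficiency follows from Observation 1 and Theorem 2. For the converse, we find five trips that induce a 5-cycle in the conflict graph and give each its own train. Call a triple $(e,f,g)$ *violated* if $h_{eg}>h_{ef}+h_{fg}$. This forces $f\ne e$ and $f\ne g$.

*Case 1: some violated triple satisfies $h_{ff}\le h_{fg}+h_{gf}$.* Take
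$$a_1=(e,-h_{ef}),\quad a_2=(f,-1),\quad a_3=(f,0),\quad a_4=(f,h_{ff}-1),\quad a_5=(g,h_{fg}).$$
The pairs $a_1a_2$, $a_2a_3$ and $a_3a_4$ are in conflict because all entries are at least 2. The pair $a_4a_5$ is in conflict because $-h_{gf}<h_{fg}-h_{ff}+1<h_{fg}$. The pair $a_1a_5$ is in conflict because the triple is violated. The other pairs satisfy $a_1\to a_3$, $a_1\to a_4$, $a_2\to a_4$, $a_2\to a_5$ and $a_3\to a_5$.

*Case 2: every violated triple satisfies $h_{ff}>h_{fg}+h_{gf}$.* Take a violated triple $(e,f,g)$. Then $(f,g,f)$ is violated too, and hence $h_{gg}>h_{gf}+h_{fg}$. Exchanging $f$ and $g$ if necessary, we have
$$h_{ff}\ge\beta:=h_{gg}\ge h_{fg}+h_{gf}+1 .$$
Take
$$a_1=(f,0),\quad a_2=(g,-1),\quad a_3=(g,h_{fg}),\quad a_4=(g,\beta-1),\quad a_5=(f,\beta-1).$$
The pairs $a_1a_2$, $a_2a_3$, $a_3a_4$, $a_4a_5$ and $a_1a_5$ have the time differences
$$1<h_{gf},\qquad h_{fg}+1<\beta,\qquad \beta-1-h_{fg}<\beta,\qquad 0,\qquad \beta-1<h_{ff},$$
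so they are in conflict. Again $a_1\to a_3$, $a_1\to a_4$, $a_2\to a_4$, $a_2\to a_5$ and $a_3\to a_5$. ∎

The assumption on the entries can always be met by halving the time unit, but it cannot be omitted. For $h_{11}=3$ and $h_{12}=h_{21}=h_{22}=1$, every conflict graph is chordal and hence perfect.

### 4.2 The Ratio for $n$ Trains

With headways that depend on individual trips, Lemma 3 gives ratios arbitrarily close to $n/2$ for $n\ge4$ trains. We show that a matrix with at most $n$ types saves exactly a logarithmic factor.

Fix a track $j$ governed by a matrix, and a point $x\in K_j$. A *bundle* is a clique whose trips all have the same type. The proof of the next lemma uses dependent random choice, see Fox & Sudakov [2011].

**Lemma 4.** *Let $L$ be a power of 2 and $0<\theta\le1$. Consider at least $(36/\theta)^{16L}$ pairwise disjoint bundles $B$, each with $x(B)\ge\theta/L$. Then their union contains a configuration of $L$ trips.*

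*Proof.* We use induction on $L$, for all $\theta$ simultaneously. The case $L=1$ is trivial. Let $L\ge2$, $s=L/2$ and $z=36/\theta$.

*Step 1: a digraph on the bundles.* Sort each bundle $B$ by departure time. Let $B^-$ be its shortest initial segment with $x(B^-)\ge x(B)/3$, and let $a_B$ be the last trip of $B^-$. Let $B^+$ be its shortest final segment with $x(B^+)\ge x(B)/3$, and let $b_B$ be the first trip of $B^+$.

Removing the trips before $a_B$ and those after $b_B$ leaves a set $B^0$ with $x(B^0)>x(B)/3$. Its departure times lie between $t(a_B)$ and $t(b_B)$.

For $B\ne B'$, draw an arc from $B$ to $B'$ if $a_B\to b_{B'}$. Since headways depend only on types, we have:

- (a) If there is an arc from $B$ to $B'$, then $a\to b$ for all $a\in B^-$ and $b\in B'^+$.
- (b) If there is no arc between $B$ and $B'$ in either direction, then $B^0\cup B'^0$ is a clique.

By (b) and $x\in K_j$, every family of pairwise nonadjacent bundles has fewer than $3L/\theta$ members.

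*Step 2: a dense subdigraph.* Let $\delta=\theta/6$. As long as some bundle, together with its remaining neighbors in either direction, makes up at most a $\delta$-fraction of the remaining bundles, delete it and these neighbors. The selected bundles are pairwise nonadjacent, so there are fewer than $3L/\theta$ rounds. Since $1-\delta\ge4^{-\delta}$, the number $N$ of remaining bundles satisfies
$$N\ge(1-\delta)^{3L/\theta}z^{16L}\ge2^{-L}z^{16L}\ge z^{15L}.$$
Each of them has more than $\delta N-1\ge\delta N/2$ remaining neighbors. The remaining digraph, to which we now restrict attention, has at least $\delta N^2/4\ge N^2/z$ arcs.

*Step 3: common out-neighbors.* Put $M=z^{12L}$, so that $M\le N^{4/5}$. Sample $5s$ bundles independently and uniformly. Let $\mathcal U$ consist of the bundles that have an arc to every sampled bundle. By convexity,
$$\mathbb E|\mathcal U|\ge Nz^{-5s}\ge z^{25L/2}\ge M+1.$$

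Call a set of $s$ bundles *bad* if it has fewer than $M$ common out-neighbors. A bad set lies in $\mathcal U$ with probability at most $(M/N)^{5s}\le N^{-s}$. The expected number of bad subsets of $\mathcal U$ is therefore at most 1.

Choose a sample for which $|\mathcal U|$ exceeds the number of bad subsets by at least $M$, and delete one member of each bad subset. We obtain a family $\mathcal U$ of at least $M$ bundles without bad subsets.

*Step 4: recursion.* The sets $B^-$ and $B^+$ are bundles of $x$-value at least $\theta/(3L)=(\theta/6)/s$. For the parameters $s$ and $\theta/6$, the induction hypothesis requires $(6z)^{8L}$ bundles. This is at most $M$, because $z\ge36$.

Applied to $\{B^-:B\in\mathcal U\}$, the hypothesis gives a configuration $q^-$ of $s$ trips. These come from $s$ distinct bundles, which have at least $M$ common out-neighbors $B'$. Applied to the sets $B'^+$, it gives a configuration $q^+$ of $s$ trips. By (a), $q^-\cup q^+$ is a configuration of $L$ trips. ∎

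Consider the instances with at most $n$ trains in which each route uses each track at most once, each track is governed by a matrix with at most $n$ types, and $v_{\rm LP}(\mathrm{PCP})>0$. Let $\Gamma(n)$ be the supremum of $v_{\rm LP}(\mathrm{APP})/v_{\rm LP}(\mathrm{PCP})$ over these instances.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n\ge2$,*
$$\frac{n}{2\log_2n+1}\le\Gamma(n)\le\frac{Cn}{\log_2 n}.$$

*Proof. Upper bound.* Let $x$ be feasible for the LP-relaxation of APP, and fix a track $j$. Then $x(A_j)\le n$. Let $u\in\mathbb R_+^{A_j}$ satisfy $u(q)\le1$ for all configurations $q$. By (1) and the scaling argument of Theorem 2, it suffices to show $u^Tx^j=O(n/\log n)$.

As $u^Tx^j\le n$, we may assume $n\ge36^{32}$. Let $L$ be the largest power of 2 with $36^{16L}\le\sqrt n$. Then $L=\Theta(\log n)$. Call a trip $a$ *heavy* if $u_a>1/L$. The other trips contribute at most $n/L$ to $u^Tx^j$.

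Group the heavy trips of type $f$ into bundles according to the index $\lfloor t(a)/h_{ff}\rfloor$. One trip from each bundle of even index gives a configuration, and the same holds for odd indices. Hence $\sum_B\max_{a\in B}u_a\le2$, where $B$ ranges over the bundles of type $f$. The heavy trips of this type thus contribute at most $2\max_Bx(B)$, which is at most 2.

No configuration contains $L$ heavy trips. By Lemma 4 with $\theta=1$, fewer than $\sqrt n$ types have a bundle with $x(B)\ge1/L$. Altogether,
$$u^Tx^j\le\frac nL+\frac{2n}L+2\sqrt n=O\Big(\frac n{\log n}\Big).$$

*Lower bound.* By Erdős & Moser [1964], some tournament on $n$ vertices has no transitive subtournament on more than $2\log_2n+1$ vertices. Fix an integer $M\ge2$. For each vertex $f$, create a train of type $f$ with the trips $(f,1),\dots,(f,M)$ on a single track. Set $h_{fg}=1$ if $fg$ is an arc of the tournament, and $h_{fg}=M$ otherwise.

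Then $(f,s)\to(g,t)$ holds exactly if $fg$ is an arc and $s<t$. The types in a configuration are distinct and form a transitive subtournament. Hence $v_{\rm LP}(\mathrm{PCP})\le2\log_2n+1$.

Now let $c$ be a clique. For each type $f$ that occurs in $c$, let $\alpha_f$ and $\beta_f$ be its first and last departure time in $c$. If $fg$ is an arc, then $\alpha_f\ge\beta_g$. The intervals $[\alpha_f,\beta_f]$ thus have disjoint interiors, and
$$|c|\le\sum_f(\beta_f-\alpha_f+1)\le M-1+n.$$
The constant value $1/(M+n)$ on all trips is therefore feasible for the LP-relaxation of APP. Its objective value $nM/(M+n)$ tends to $n$ as $M\to\infty$. ∎

The upper bound uses the restriction on the number of trains. With $k$ types and arbitrarily many trains, the ratio is at most $k$: the trips of one type have order at most 2, so every point of $K_j$ is a sum of $k$ points of $S_j$. The lower bound $k/(2\log_2k+1)$ still applies. We do not close the logarithmic gap in that setting.

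## 5 Computational Complexity

For block conflicts, both bounds can be computed in polynomial time. For every fixed order, this remains true of the configuration bound. It fails for the packing bound at order 3, unless P = NP.

**Theorem 5.**

1. *For fixed $r$ and instances of order at most $r$, $v_{\rm LP}(\mathrm{PCP})$ is the value of an LP with $O(|A|^r)$ variables and constraints, and can be computed in polynomial time.*
2. *Fix an integer $\ell\ge1$, and consider weighted one-track instances with headways in $\{\ell,2\ell+1\}$. These have order at most 3. Computing $v_{\rm LP}(\mathrm{APP})$ for them is NP-hard under Turing reductions. For infinitely many of them, every linear extended formulation of $K_j$ has $2^{\Omega(|A|^{1/4})}$ inequalities.*

*Proof.* The first statement is the case $m=r$ of Theorem 2.

For the second, let $G$ be any graph. Obtain $F$ by replacing each edge of $G$ by a path with two new inner vertices. The stability numbers satisfy $\alpha(F)=\alpha(G)+|E(G)|$, see Poljak [1974]. Color the old vertices 0 and the two inner vertices of each path 1 and 2.

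Make every vertex of $F$ a trip with its own train, departing at $\ell$ times its color. Set $\tau_{ab}=\ell$ if $ab\in E(F)$, and $\tau_{ab}=2\ell+1$ otherwise. The conflict graph is then the complement of $F$, so its cliques are the stable sets of $F$. By the duality in (1), applied to $F$, the stable set polytope of $F$ is
$$\mathrm{STAB}(F)=\Big\{u\ge0:\max_{x\in K_j}u^Tx\le1\Big\}.\tag{2}$$

The maximum in (2) is $v_{\rm LP}(\mathrm{APP})$ for the weights $u$, which can be scaled to integers. An algorithm for this value therefore decides membership in $\mathrm{STAB}(F)$.

A linear function can be maximized to any given precision in oracle-polynomial time over a convex body given by a membership oracle and by explicit inscribed and circumscribed balls, see Grötschel et al. [1988, Section 4.3]. Such balls are available, since $\mathrm{STAB}(F)$ lies between the unit simplex and the unit cube. We can thus compute $\alpha(F)$, and hence $\alpha(G)$. This follows the hardness proof for weighted fractional coloring in Grötschel et al. [1981].

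Finally, suppose that $K_j=\{x:\exists y,\ Ex+E'y\le b\}$ with $N$ inequalities. By (2) and LP duality,
$$\mathrm{STAB}(F)=\{u\ge0:\exists\mu\ge0,\ E^T\mu=u,\ E'^T\mu=0,\ b^T\mu\le1\}.$$
This description has $N+|V(F)|+1$ inequalities. Equations in the formulation of $K_j$ would only add free multipliers.

The polytope $\mathrm{STAB}(G)$ is a projection of the face of $\mathrm{STAB}(F)$ on which the two inner vertices of each path sum to 1. Fiorini et al. [2015] give graphs $G$ on $n$ vertices for which every extended formulation of $\mathrm{STAB}(G)$ has $2^{\Omega(\sqrt n)}$ inequalities. Since $|A|=O(n^2)$, the claim follows. ∎

The threshold in Theorem 5 is sharp in terms of the headways. If the largest headway on each track is at most twice the smallest, the two bounds are equal and computable in polynomial time. Hardness holds for the quotient $2+1/\ell$, for every $\ell$.

We finally show that the exponent $m$ in the size of $\mathrm{ACP}_m$ is optimal up to a constant factor, assuming the Gap Exponential Time Hypothesis (Gap-ETH). Under this hypothesis, Chalermsook et al. [2017, Theorem 5.1] prove that there are constants $\delta,s_0>0$ with the following property. For any fixed integers $r\ge s\ge s_0$, no algorithm distinguishes graphs $G$ with clique number $\omega(G)\ge r$ from those with $\omega(G)<s$ in time $O(|V(G)|^{\delta s})$.

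**Theorem 6.** *Assume Gap-ETH. There are constants $\varepsilon,m_0>0$ such that, for all fixed $r\ge m\ge m_0$, no algorithm with running time $O(|A|^{\varepsilon m})$ computes, for every instance of order at most $r$, a number between $v_{\rm LP}(\mathrm{PCP})$ and $\gamma(m,r)\,v_{\rm LP}(\mathrm{PCP})$.*

*Proof.* Given $G$, create one-trip trains $(p,v)$ on a single track, for $0\le p<r$ and $v\in V(G)$, departing at time $p$. Let the headway from $(p,v)$ to $(p',v')$ be 1 if $vv'\in E(G)$, and $r$ otherwise. The order is at most $r$. Moreover, $(p,v)\to(p',v')$ holds exactly if $p<p'$ and $vv'\in E(G)$. Hence $v_{\rm LP}(\mathrm{PCP})=\min\{r,\omega(G)\}$.

Let $s=\lfloor m/2\rfloor$, and note that $\gamma(m,r)<2r/m$. The computed number is at least $r$ if $\omega(G)\ge r$, and less than $r$ if $\omega(G)<s$. The reduction takes quadratic time and has $|A|=O(|V(G)|)$. Taking $\varepsilon=\delta/3$, and $m_0$ so large that $s\ge\max\{s_0,2/\delta\}$, contradicts the cited result. ∎
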